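# When Extra Arms Cost Nothing: Minimax Regret of Multi-player Bandits with Pre-observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the multi-player bandit with pre-observations of Zuo, Zhang and Joe-Wong. A controller divides $K$ Bernoulli arms into disjoint lists for $M$ players, and each player pays $\tau$ per observation until it finds an available arm. We determine how far the regret in this model can be reduced. For $2\le M\le K/2$, $\tau\le 1/2$ and $T\ge K^2$ rounds, the minimax regret relative to the offline optimum is
$$\Big(M+\min\big\{\tau K^{3/2},\ \sqrt{\tau}\,K,\ \sqrt{KM}\big\}\Big)\sqrt T$$
up to logarithmic factors. The usual multi-player rate $\sqrt{KMT}$ is thus only one of four regimes, and with cheap observations the rate does not depend on the number of arms. The lower bounds hold for every centralized algorithm. The matching algorithm supplements the usual confidence intervals with one linear constraint, on the sum of all arm means. We also construct an example in which the standard Upper Confidence Bound algorithms lose a factor of nearly $\sqrt K$, even with variance-aware indices and an exact offline solver.

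## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among arms with unknown reward distributions. It is judged by its *regret* against the best choice, and the worst-case regret typically grows with the number of arms. With $K$ arms and $T$ rounds, it is of order $\sqrt{KT}$ for one player [2] and $\sqrt{KMT}$ for $M\le K/2$ players who pull one arm each [3]. Up to logarithms, it remains $\sqrt{KT}$ in cascading bandits, although the player there examines a whole list of arms in each round [4].

### 1.1 The Cost of Pre-observations

Zuo, Zhang and Joe-Wong [1] let each player observe arms one at a time, at cost $\tau$ each, and play the first available one. Their centralized algorithm C-MP-OBP has regret $O(K^4M^{-2}\Delta_{\min}^{-2}\log T)$, where $\Delta_{\min}$ is the smallest gap between two arm means. This regret is measured against a greedy policy, which they show need not be optimal. Their work leaves open ***what can be guaranteed against the optimal policy, uniformly over the arm means***.

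Their bound also does not improve as $\tau$ decreases, although one would expect cheap observations to help. At $\tau=0$, a single player has nothing to learn, since it can list every arm. Several players must still learn ***how to divide the arms***, and the best division depends on all $K$ means. It is not clear whether this task costs as much as learning $K$ separate parameters.

### 1.2 Applications

In a cognitive radio network, $\tau$ is the fraction of a time slot needed to sense one channel. Our results show when faster sensing makes learning easier. The worst-case regret begins to fall at $K\tau\approx M$, where the users can jointly scan the band in one slot. It falls faster below $K\tau\approx 1$, where one user can scan the band alone. It stops falling at $M\sqrt T$, the cost of learning how to share the channels.

### 1.3 Our Contributions

Our first contribution is to **prove lower bounds for every value of the observation cost**. We show that every algorithm has worst-case regret $\Omega(\Psi\sqrt T)$, where
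$$\Psi:=M+\min\big\{\tau K^{3/2},\ \sqrt\tau\,K,\ \sqrt{KM}\big\}.$$

Our second contribution is to **design an algorithm, Sum-OBP, that matches these bounds** up to logarithmic factors and an additive $O(K\log^3T)$ term. It rests on a property of optimal policies: when observations are cheap, all arms with small means have nearly the same marginal value. Their estimation errors therefore matter mainly through their sum.

Our final contribution is to **construct an example on which standard index algorithms cannot attain this rate**. With three players, they incur regret $\Omega(\sqrt{KT\log T})$, while Sum-OBP incurs $O(\sqrt T\log T)$.

Section 2 reviews related work. Section 3 defines the setting and describes its offline optimum. Sections 4, 5 and 6 give the lower bounds, the algorithm and the example, and Section 7 concludes. The Appendix contains all proofs.

## 2 Related Work

The single-player problem is a variant of cascading bandits [5], and related ordering problems are studied in [6, 7]. Vial et al. [4] determine the minimax regret of cascading bandits up to logarithms and show that variance-aware indices attain it.

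The closest lower bound is in recent work on sequential testing [8]. It shows that ordering $n$ tests of total cost $c$ has minimax regret $c\sqrt{nT}$, up to a logarithmic factor. For one player with $K\tau\le1$, this gives $\tau K^{3/2}\sqrt T$, so that branch of our lower bound is essentially theirs. Our proof covers it together with the multi-player branches.

Most work on multi-player bandits allows one arm per player and round; see the survey [9]. Offline sensing orders for two users are studied in [10]. The centralized problem of [1] is a combinatorial bandit with probabilistically triggered arms [11]. The sharpest general bounds we know for that class use variance-aware indices [12, 13]. They scale as $\sqrt{KT}$ times a smoothness constant of the reward, which here is of order $\sqrt M$ even at $\tau=0$. We improve on the resulting rate $\sqrt{KMT}$ whenever $K\tau\ll M\ll K$. Section 6 shows that a sharper analysis of those algorithms would not give our bound.

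Confidence regions that couple several arms appear in [14, 15], where they are ellipsoids or their divergence-based analogues. Ours adds a constraint in a single direction, identified by the offline problem. Our lower bounds use the change-of-measure method of [2]. The standard concentration and information inequalities that we use can be found in [16].

## 3 Centralized Multi-player Setting

In each round, arm $k\in[K]$ is available with probability $\mu_k$, independently across arms and rounds. A *policy* $\pi=(o_1,\dots,o_M)$ consists of disjoint ordered lists of arms. The length $L_m$ of list $o_m$ satisfies $\tau L_m\le1$. Player $m$ observes its arms in order and stops at the first available one. If that arm is in position $j$, the player receives
$$v_j:=\max\{1-j\tau,0\}.$$
It receives zero if no arm on its list is available. All observations are reported to the controller.

Let $p_k(\pi,\mu)$ be the probability that arm $k$ is observed. It is the product of $1-\mu_i$ over the arms $i$ that precede $k$ on its list, and it is zero if $k$ is unlisted. The expected reward of one round is
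$$r(\pi,\mu)=\sum_{m=1}^M\sum_{j=1}^{L_m}v_j\,\mu_{o_m(j)}\prod_{i<j}\big(1-\mu_{o_m(i)}\big).$$

This function is affine in each $\mu_k$. If arm $k$ is in position $j$, then
$$\frac{\partial r(\pi,\mu)}{\partial\mu_k}=p_k(\pi,\mu)\,D_k(\pi,\mu),\tag{1}$$
where $D_k\in[0,1]$ is $v_j$ minus the expected payoff from continuing down the list. In particular, every partial derivative lies in $[0,1]$.

Let $r^*(\mu)=\max_\pi r(\pi,\mu)$. An algorithm chooses $\pi_t$ from past observations, possibly at random. Its regret is
$$R_\mu(T):=\mathbb E\sum_{t=1}^T\big(r^*(\mu)-r(\pi_t,\mu)\big).$$
The minimax regret $R^*(T)$ is the infimum over algorithms of $\sup_\mu R_\mu(T)$. An upper bound on $R_\mu(T)$ also holds against each greedy benchmark of [1].

Throughout the paper we assume
$$2\le M\le K/2,\qquad 0\le\tau\le 1/2,\qquad T\ge K.$$
The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise and may change from line to line.

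The offline problem is NP-hard [1]. Nevertheless, the gradient of the reward at an optimal policy has a simple form.

**Lemma 3.1.** *Let $\pi$ be optimal for $\nu\in(0,1]^K$. Write $\hat p_k=p_k(\pi,\nu)$ and $g_k=\partial r(\pi,\nu)/\partial\nu_k$. Let $L(k)$ be the length of the list containing $k$, or zero if $k$ is unlisted. Define*
$$\lambda:=\max_m\ v_{L_m+1}\prod_{k\in o_m}(1-\nu_k).$$
*Then, for every arm $k$:*

*(a) $\lambda\le g_k\le\hat p_k$;*

*(b) $g_k\le\lambda+\tau L(k)\hat p_k+y_k$ for some $y_k\ge0$ with $y_k\sqrt{1-\nu_k}\le\nu_k\sqrt{\lambda\hat p_k}$;*

*(c) $\lambda\le\exp(1-\|\nu\|_1/M)$.*

The number $\lambda$ is the reward, per unit of availability, from appending a new arm to the best list. The gradient equals $\lambda(1,\dots,1)$ plus two corrections. One is due to the observation cost, and the other to the fact that an arm cannot be split between players. These corrections produce the two terms of $\Psi$.

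## 4 Lower Bounds

We first show that dividing the arms is costly even when observations are free.

**Theorem 4.1.** *$R^*(T)\ge cM\sqrt T$.*

The hard instance has about three similar arms for every two players. One player in each pair must rely on a single arm, and the controller has to learn which arm that should be. No such cost arises for a single player.

**Theorem 4.2.** *$R^*(T)\ge c\min\{\tau K^{3/2},\sqrt\tau K,\sqrt{KM}\}\sqrt T$.*

For $K\tau\ll M$, the hard instance makes most players' tasks trivial by supplying arms that are always available. The uncertain arms are then concentrated on about $\max\{1,K\tau\}$ players, whose lists are long enough for mistakes to be expensive.

## 5 A Matching Algorithm

Separate confidence intervals allow every arm to be overestimated at once. Suppose there are $K$ arms of mean $1/K$, each observed $n$ times. Their confidence widths add up to about $\sqrt{K/n}$, although the sum of their means is known to within about $1/\sqrt n$. By Lemma 3.1, this sum is the main way in which such arms affect the optimal reward. We therefore give it a confidence bound of its own.

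Let $\ell=\lceil4\log T\rceil$. At the start of a round, let $n_k$ be the number of observations of arm $k$, and let $\bar\mu_k$ be their average. Put $n_*=\min_kn_k$. Let $\hat S$ be the sum over arms of the average of the *first $n_*$* observations of each arm. Using equally many samples from each arm prevents the biases of adaptive sampling from adding up. Define
$$h(x,y)^2:=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2,$$
$$\mathcal C:=\Big\{x\in[0,1]^K:\ h(x_k,\bar\mu_k)\le\sqrt{\ell/n_k}\ \text{ for all }k,\quad \sqrt{\|x\|_1}\le\sqrt{\hat S}+\sqrt{\ell/n_*}\Big\}.$$

> **Algorithm 1: Sum-constrained Observe-Before-Play (Sum-OBP)**
>
> **Initialization:** For $\lceil K\ell/M\rceil$ rounds, give the players one-arm lists, cycling through the arms.
>
> In each remaining round $t$:
> 1. Form $\mathcal C$. If it is empty, use any policy in this round.
> 2. Put $z_k=8\ell^2/n_k$, and define $x_k^+=\min\{1,x_k+z_k\}$ for $x\in\mathcal C$.
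> 3. Choose $\pi_t$ and $x\in\mathcal C$ to maximize $r(\pi_t,x^+)$.
> 4. Use $\pi_t$ and record all observations.

The shift $z_k$ is of order $1/n_k$ up to logarithms, so it contributes only a lower-order term. It ensures that arms are observed at least a constant fraction as often as the optimistic model predicts, apart from negligible probabilities.

**Theorem 5.1.** *For every $\mu\in[0,1]^K$, Sum-OBP satisfies*
$$R_\mu(T)\le C\big(\Psi\sqrt T\log T+K\log^3T\big).$$

Theorems 4.1, 4.2 and 5.1 together give our main result.

**Corollary 5.2.** *We have*
$$c\,\Psi\sqrt T\ \le\ R^*(T)\ \le\ C\big(\Psi\sqrt T\log T+K\log^3T\big).$$
*The two sides agree up to logarithmic factors if $T\ge K^2/M^2$ or $K\tau\ge1$.*

For $M\le\sqrt K$, there are four regimes.

| Observation cost | Minimax regret, up to logarithms |
|---|---|
| $\tau\le M/K^{3/2}$ | $M\sqrt T$ |
| $M/K^{3/2}\le\tau\le1/K$ | $\tau K^{3/2}\sqrt T$ |
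| $1/K\le\tau\le M/K$ | $K\sqrt{\tau T}$ |
| $M/K\le\tau\le1/2$ | $\sqrt{KMT}$ |

For $M>\sqrt K$, the second regime disappears and the first extends to $\tau=M^2/K^2$. The rate is independent of the number of arms in the first regime, and independent of the number of players in the middle two. Under the assumption $K\tau<1$ made in [1], we have $\Psi=M+\tau K^{3/2}$, so the players and the arms contribute additively.

## 6 Index Algorithms

One might hope to obtain Theorem 5.1 by replacing the greedy allocation in C-MP-OBP with an exact solver, or by using tighter indices. We show that neither change is enough.

Fix $a_1,a_2>0$. An *index algorithm* first observes every arm, using at most $K$ rounds. In each later round $t$, it uses a policy that is optimal for the indices $\hat\mu_k=\min\{1,\bar\mu_k+b_k\}$. The bonuses $b_k$ are positive and satisfy
$$a_1\sqrt{\frac{\bar\mu_k(1-\bar\mu_k)\log t}{n_k}}\ \le\ b_k\ \le\ a_2\Big(\sqrt{\frac{\log T}{n_k}}+\frac{\log T}{n_k}\Big).$$
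This covers the Hoeffding indices of [1, 11] and the empirical Bernstein indices of [12, 13].

**Theorem 6.1.** *Let $M=3$, $T=K^3$ and $0\le\tau\le K^{-4}$. For every sufficiently large even $K$, there is an instance on which every index algorithm has regret at least $c\sqrt{KT\log T}$. The constant $c$ and the threshold on $K$ depend only on $a_1,a_2$.*

For these parameters, Sum-OBP has regret $O(\sqrt T\log T)$. The example has six arms with large means, which can be divided among the players in two nearly equally good ways. The slightly worse division profits more from the many arms with small means. An index algorithm overestimates their total availability, so it keeps choosing the worse division.

## 7 Discussion and Conclusion

We have determined the minimax regret of the centralized problem in terms of the number of arms, the number of players and the observation cost. With cheap observations, the controller can divide many arms almost optimally without paying for each estimation error separately.

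Several questions remain. Our bounds differ by logarithmic factors, and the additive term may dominate when $K\tau<1$ and $T<K^2/M^2$. Sum-OBP uses exact optimization, so Theorem 5.1 makes no claim about running time. Finally, our results concern disjoint lists chosen by a controller. The minimax regret in the distributed setting of [1], where lists can overlap, is left open.

# Appendix

## A Proof of Lemma 3.1

(a) The upper bound follows from (1), and the lower bound is trivial if $\lambda=0$. Suppose $\lambda>0$, so that a list attaining $\lambda$ is allowed to grow by one arm.

Setting $\nu_k$ to zero loses exactly $\nu_kg_k$. Deleting arm $k$ afterwards loses nothing, since later arms only move forward. Now restore its mean and append it to the list attaining $\lambda$. This gains at least $\nu_k\lambda$, even if $k$ was deleted from that same list. Optimality of $\pi$ and $\nu_k>0$ give $g_k\ge\lambda$. The argument also covers unlisted arms, so $\lambda=0$ whenever some arm is unlisted.

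(b) For an unlisted arm, take $y_k=0$. Otherwise, let $k$ be in position $j$ of a list $o$ of length $L$. If a later arm is available, continuing past $k$ loses at most $\tau L$ relative to $v_j$. If none is available, it loses $v_j\le\tau L+v_{L+1}$. Hence
$$g_k\le\tau L\hat p_k+w,\qquad w:=v_{L+1}\prod_{i\in o,\ i\ne k}(1-\nu_i).$$
We have $w\le\hat p_k$ and $(1-\nu_k)w\le\lambda$. Take $y_k=\nu_kw$. Then $w\le\lambda+y_k$ and $y_k^2(1-\nu_k)\le\nu_k^2\lambda\hat p_k$.

(c) We may assume $\lambda>0$, so every arm is listed. By (a), the last arm of each nonempty list is reached with probability at least $\lambda$. The means of the preceding arms therefore sum to at most $\log(1/\lambda)$. Thus $\|\nu\|_1\le M(1+\log(1/\lambda))$. ∎

## B Proof of Theorem 4.1

Let $d=\lfloor M/2\rfloor$. Let $\mu^0$ have $M+d$ arms of mean $1/2$ and all other means zero. A list of $j$ arms of mean $1/2$ earns $\sum_{i\le j}v_i2^{-i}$, which is concave and nondecreasing in $j$. Hence some optimal policy for $\mu^0$ has $d$ lists of length two and $M-d\ge d$ lists of length one. Form $d$ disjoint groups, each consisting of a one-arm list $(a)$ and a two-arm list $(b,b')$.

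Let $\epsilon=1/(48\sqrt T)$. In each group, change the mean of $a$ to $1/2+\epsilon s_a$, where the $s_a$ are independent uniform signs.

If $s_a=1$, keeping the lists gains $v_1\epsilon$ relative to $\mu^0$. If $s_a=-1$, the lists $(b)$ and $(b',a)$ lose only $v_2\epsilon/2$. Since $v_1\ge1/2$ and $v_2\le v_1$,
$$\mathbb E\,r^*(\mu)\ge r^*(\mu^0)+\frac{d\epsilon}{2}\Big(v_1-\frac{v_2}{2}\Big)\ge r^*(\mu^0)+\frac{d\epsilon}{8}.$$

Now condition on the algorithm's randomness and on the states of all arms before round $t$. This determines $\pi_t$, and the signs remain independent. Let $\hat s_a$ be their conditional means. The reward is affine in each coordinate, with derivatives in $[0,1]$, so
$$\mathbb E\,r(\pi_t,\mu)\le r^*(\mu^0)+\epsilon\sum_a\mathbb E|\hat s_a|.$$

The quantity $\mathbb E|\hat s_a|$ is the total variation distance between $t-1$ samples of $\mathrm{Bern}(1/2+\epsilon)$ and $t-1$ samples of $\mathrm{Bern}(1/2-\epsilon)$. The divergence per sample is at most $4\epsilon^2/(1/4-\epsilon^2)\le18\epsilon^2$. Pinsker's inequality gives $\mathbb E|\hat s_a|\le3\epsilon\sqrt T=1/16$.

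The regret averaged over the signs is therefore at least $dT\epsilon/16=d\sqrt T/768$, and $d\ge M/3$. ∎

## C Proof of Theorem 4.2

We may assume $\tau>0$. Put $A=2^{12}$. If $K<AM$, then $\sqrt{KM}\le64M$ and Theorem 4.1 suffices. So assume $K\ge AM$.

**The instances.** Define
$$n=K-M,\qquad L=\min\{n,\lfloor1/\tau\rfloor\},\qquad J=\min\{M,\lfloor n/L\rfloor\},\qquad d=\lceil L/A\rceil,$$
$$\theta=\frac1{4d},\qquad \rho=\frac{2Jd}{n},\qquad \gamma=2^{-9}\sqrt{\frac{\theta n}{JLT}}.$$
Considering $L\le A$ and $L>A$ separately gives $2d\le L$ and $Jd\le2n/A$. Thus $\rho\le2^{-10}$. Since $T\ge n$ and $1/L\le2\theta$, we also have $\gamma\le\theta$.

Take $M-J$ arms of mean one and $J$ arms of mean zero. Call the other $n$ arms *uncertain*. Each uncertain arm is independently *good* with probability $\rho$, and $\xi_k$ denotes the indicator of this event. Good arms have mean $\theta'=\theta+(1-\theta)\gamma$. The other uncertain arms have mean $\theta$.

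Any policy observes at most $2JL$ uncertain arms in a round. If $J=M$, this follows from the limit on list lengths. Otherwise $n<(J+1)L\le2JL$.

**Reduction to full policies.** Call a policy *full* if $M-J$ players each list one arm of mean one, and the other $J$ players each list $L$ uncertain arms.

Any policy has at least $J$ lists without an arm of mean one. Keep $J$ such lists, and replace each other list by an arm of mean one. Delete the zero arms from the kept lists and extend each to length $L$, which is possible because $JL\le n$. The result is a full policy whose reward is at least as large on every instance above. We credit the algorithm with this full policy, leaving its observations unchanged.

On a list of $L$ uncertain arms, let $G_i$ be the number of good arms among the first $i$. Those $i$ arms are all unavailable with probability $q_i=(1-\theta)^i(1-\gamma)^{G_i}$. The list earns
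$$v_1-\tau\sum_{i<L}q_i-v_Lq_L.$$
If $L=n$, the last term is the same for all full policies. If $L<n$, then $v_L\le\tau$. In both cases, the reward of a full policy is a term independent of the policy plus
$$\Gamma=\sum_{\text{lists}}\ \sum_{i\le L}c_i(1-\theta)^i\big(1-(1-\gamma)^{G_i}\big)\ \ge 0.$$
Here the outer sum is over the $J$ uncertain lists, $c_i=\tau$ for $i<L$, and $c_L\in[0,\tau]$. Put $\kappa=\gamma\tau/\theta$.

**The optimum.** The number of good arms has mean $2Jd$. By Chebyshev's inequality, it is below $Jd$ with probability at most $2Jd/(Jd+1)^2\le1/2$.

If there are at least $Jd$ good arms, start each list with $d$ of them. For $d\le i<2d$, we then have $(1-\theta)^i\ge1/2$ and $1-(1-\gamma)^{G_i}\ge d\gamma/2$. Hence $\Gamma\ge J\tau d^2\gamma/4=\kappa Jd/16$, and
$$\mathbb E\max_\pi\Gamma\ge\kappa Jd/32.\tag{2}$$

**The algorithm.** Let $w_{k,t}=(1-\theta)^j$ if uncertain arm $k$ is in position $j$ of the credited policy in round $t$, and let $w_{k,t}=0$ if it is unlisted. Since $1-(1-\gamma)^G\le\gamma G$,
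$$\Gamma_t\le\kappa\sum_k\xi_kw_{k,t}.$$
Put $W_k=\sum_tw_{k,t}\in[0,T]$, and let $N_k$ be the number of observations of arm $k$. Summing over uncertain arms,
$$\sum_kW_k\le4JdT,\qquad\sum_kN_k\le2JLT.$$

We have $\mathrm{kl}(\theta,\theta')\le\gamma^2/(\theta'(1-\theta'))\le2\gamma^2/\theta$. Conditioning on $\xi_k=0$ at most doubles the expectation of a nonnegative variable. By convexity and the chain rule, the divergence from the law of the history given $\xi_k=0$ to its law given $\xi_k=1$ is therefore at most $4\gamma^2\,\mathbb EN_k/\theta$. Pinsker's inequality gives
$$\mathbb E[\xi_kW_k]\le\rho\Big(2\,\mathbb EW_k+T\gamma\sqrt{2\,\mathbb EN_k/\theta}\Big).$$
Summing over $k$ and applying Cauchy–Schwarz,
$$\sum_k\mathbb E[\xi_kW_k]\le JdT\Big(8\rho+4\gamma\sqrt{\frac{JLT}{\theta n}}\Big)\le\frac{JdT}{64}.\tag{3}$$

By (2), (3) and $d\ge L/A$, the average regret is at least
$$\frac{\kappa JdT}{64}=2^{-14}\,\tau d^{3/2}L^{-1/2}\sqrt{nJT}\ \ge\ 2^{-32}\,\tau L\sqrt{nJT}.$$
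If $L=n$, then $\tau L\sqrt{nJ}=\tau n^{3/2}$. Otherwise $\tau L\ge1/2$ and $J\ge\min\{M,n\tau/2\}$. Since $n\ge K/2$, the theorem follows. ∎

## D Proof of Theorem 5.1

Initialization costs at most $K\ell+M$ and gives $n_k\ge\ell$ for every arm. Sums over rounds below range over the remaining rounds. Put
$$\eta=1/\ell,\qquad S=\|\mu\|_1,\qquad V=\min\{K^2\tau^2,K\tau,M\}.$$
Then $\Psi=M+\sqrt{KV}$. Every policy satisfies $\sum_m(\tau L_m)^2\le V$, because $\tau L_m\le1$ and $\sum_mL_m\le K$.

**Step 1: A high-probability event.** The decision to observe an arm is made before its state is seen. We may therefore draw the successive observations of each arm in advance, as independent Bernoulli sequences.

Recall that $h(x,y)^2\le\mathrm{kl}(x,y)$ and $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. By Chernoff's bounds, each of the inequalities
$$h(\bar\mu_k,\mu_k)\le\sqrt{\ell/n_k},\qquad\big|\sqrt{\hat S}-\sqrt S\big|\le\sqrt{\ell/n_*}\tag{4}$$
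fails with probability at most $2e^{-\ell}$ at any fixed sample size.

Let $I_{k,t}$ indicate that arm $k$ is observed in round $t$, and let $p_{k,t}=p_k(\pi_t,\mu)$. The process $\exp\big(\sum_{s\le t}(p_{k,s}/2-I_{k,s})\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{s<t}I_{k,s}\ge\frac12\sum_{s<t}p_{k,s}-\ell\quad\text{for all }t.\tag{5}$$

A union bound shows that (4) and (5) hold throughout, except with probability $(2KT+2T+K)e^{-\ell}\le3T^{-2}$. The exceptional event contributes at most $3$ to the regret. From now on we assume (4) and (5). In particular, $\mu\in\mathcal C$ in every round.

**Step 2: The optimistic vector.** Fix a round. Let $(\pi,x)$ be the algorithm's choice, and put $\nu=x^+$ and $\delta=\nu-\mu$. The policy $\pi$ is optimal for $\nu\in(0,1]^K$, so Lemma 3.1 applies and we use its notation.

For $a,b\in[0,1]$,
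$$|a-b|\le2\sqrt{b(1-b)}\,h(a,b)+h(a,b)^2.$$
To see this, write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Then $a-b=\sin(\alpha-\beta)\sin(\alpha+\beta)$. Moreover, $|\sin(\alpha-\beta)|\le h(a,b)$ and $\sin(\alpha+\beta)\le\sin2\beta+|\sin(\alpha-\beta)|$.

Let $\sigma_k^2=\mu_k(1-\mu_k)$. Since $h(x_k,\mu_k)\le2\sqrt{\ell/n_k}$,
$$|x_k-\mu_k|\le4\sigma_k\sqrt{\ell/n_k}+4\ell/n_k\le\eta\sigma_k^2+z_k.\tag{6}$$
Hence $\nu_k\ge\mu_k-\eta\sigma_k^2$, which gives
$$\nu_k\ge\mu_k/2,\qquad1-\nu_k\le(1-\mu_k)(1+\eta\mu_k)\le(1-\mu_k)^{1-\eta}.\tag{7}$$

We also have
$$|\delta_k|\le2\sigma_k\sqrt{\eta z_k}+2z_k,\qquad|\delta_k|\le4\sqrt{\nu_k(1-\nu_k)\eta z_k}+8z_k.\tag{8}$$
The first bound follows from the middle expression in (6). For the second, substitute $\sigma_k^2\le\nu_k(1-\nu_k)+|\delta_k|$ into the first and use $2\sqrt{|\delta_k|z_k}\le|\delta_k|/2+2z_k$. Finally, $h(x_k,\nu_k)^2\le2z_k$ and $h(x_k,\mu_k)^2\le z_k/2$, so
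$$h(\mu_k,\nu_k)^2\le5z_k.\tag{9}$$

Write $p_k=p_k(\pi,\mu)$ and define
$$u_k=p_k^{1-2\eta},\qquad Z=\sum_ku_kz_k.$$
By (7), both $p_k$ and $\hat p_k$ are at most $p_k^{1-\eta}\le u_k$. Lemma 3.1(a) then gives $\lambda\le u_k$ for every arm. Considering $p_k\ge e^{-\ell}$ and $p_k<e^{-\ell}$ separately shows that
$$u_k\le e^2(p_k+e^{-\ell}).\tag{10}$$

**Step 3: The regret of one round.** Since $\mu\in\mathcal C$ and the reward is monotone, $r^*(\mu)\le r^*(\mu^+)\le r(\pi,\nu)$.

Change the coordinates from $\mu$ to $\nu$ one at a time, working from the end of each list to its beginning. With $D_k=D_k(\pi,\nu)$, taken as zero for unlisted arms, equation (1) gives $r(\pi,\nu)-r(\pi,\mu)=\sum_kp_kD_k\delta_k$. Therefore
$$r^*(\mu)-r(\pi,\mu)\le\lambda\sum_k\delta_k+\sum_k(g_k-\lambda)\delta_k+\sum_k(p_k-\hat p_k)D_k\delta_k.\tag{11}$$

*First term.* The sum constraint and (4) give $\sqrt{\|x\|_1}\le\sqrt S+2\sqrt{\ell/n_*}$. Hence $\sum_k\delta_k\le4\sqrt{S\ell/n_*}+2\sum_kz_k$. The first term is thus at most
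$$4\lambda\sqrt{S\ell/n_*}+2Z.$$

*Second term.* Apply the second bound in (8). For its square-root part use Lemma 3.1(b), and for its remaining part use $0\le g_k-\lambda\le u_k$. The second term is then at most
$$4\sum_k\tau L(k)\hat p_k\sqrt{\nu_k\eta z_k}+4Q+8Z,\qquad Q:=\sum_k\nu_k\sqrt{\lambda\hat p_k\,\eta z_k}.$$
On each list, $\sum_k\hat p_k\nu_k\le1$. By Cauchy–Schwarz,
$$\sum_k\tau L(k)\hat p_k\sqrt{\nu_k\eta z_k}\le\Big(\sum_m(\tau L_m)^2\Big)^{1/2}\Big(\eta\sum_k\hat p_kz_k\Big)^{1/2}\le\sqrt{V\eta Z}.$$

*Third term.* We use the following lemma.

**Lemma D.1.** *$\sum_k|p_k-\hat p_k|\,|\delta_k|\le11Z$.*

*Proof.* Consider one list, number its arms by position, and let $Z'$ be its contribution to $Z$. Fix a position $j$. Both $\sum_{i<j}p_i\mu_i+p_j$ and $\sum_{i<j}\hat p_i\nu_i+\hat p_j$ equal one. Expanding the squares and telescoping therefore gives
$$\sum_{i<j}\big(\sqrt{p_i\mu_i}-\sqrt{\hat p_i\nu_i}\big)^2+\big(\sqrt{p_j}-\sqrt{\hat p_j}\big)^2=\sum_{i<j}\sqrt{p_i\hat p_i}\;h(\mu_i,\nu_i)^2.$$
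By (9), the right side is at most $5Z'$. Since $p_j,\hat p_j\le u_jp_j^\eta$, it follows that
$$|p_j-\hat p_j|\le2\sqrt{5Z'u_jp_j^\eta}.$$
Also $|p_j-\hat p_j|\le u_j$. The first bound in (8) now yields
$$\sum_j|p_j-\hat p_j|\,|\delta_j|\le4\sqrt{5Z'}\sum_j\sqrt{\eta\mu_jp_j^\eta}\,\sqrt{u_jz_j}+2Z'.$$
With $p_{j+1}=p_j(1-\mu_j)$, we have $\eta\mu_jp_j^\eta\le p_j^\eta-p_{j+1}^\eta$, so these quantities sum to at most one. By Cauchy–Schwarz, the last display is at most $(4\sqrt5+2)Z'\le11Z'$. Summing over the lists proves the lemma. ∎

Combining the three terms of (11), the regret in round $t$ is at most
$$21Z_t+4\sqrt{V\eta Z_t}+4\lambda_t\sqrt{S\ell/n_*(t)}+4Q_t.\tag{12}$$

**Step 4: Summing over rounds.** Let $U_{k,t}=1+\sum_{s\le t}u_{k,s}$. Initialization and (5) give $n_k(t)\ge\frac12\sum_{s<t}p_{k,s}$. Together with (10), this yields $U_{k,t}\le25\,n_k(t)$. Consequently,
$$\sum_t\frac{u_{k,t}}{n_k(t)}\le25\log(1+T),\qquad\sum_t\frac{u_{k,t}}{\sqrt{n_k(t)}}\le10\sqrt{U_{k,T}}.\tag{13}$$

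The first inequality gives $\sum_tZ_t\le CK\ell^3$. By Cauchy–Schwarz, it also gives $\sum_t\sqrt{V\eta Z_t}\le C\ell\sqrt{KVT}$. For the last two terms of (12), we distinguish two cases.

*Case $S>4M\ell$.* By (7) and Lemma 3.1(c), $\lambda_t\le e^{1-2\ell}\le eT^{-8}$. Since $n_*\ge\ell$, we have $\lambda_t\sqrt{S\ell/n_*}\le\lambda_t\sqrt K$ and $Q_t\le K\sqrt{8\lambda_t}$. Both terms sum to $O(1)$.

*Case $S\le4M\ell$.* Since $\lambda_s\le u_{k,s}$ for every arm, $\sum_{s\le t}\lambda_s\le25\,n_*(t)$. Hence $\sum_t\lambda_t/\sqrt{n_*(t)}\le10\sqrt T$, and the third term of (12) sums to at most $C\ell\sqrt{MT}$.

By (8) and $\nu_k\le1$, we have $\nu_k\le2\mu_k+\min\{1,3z_k\}\le2\mu_k+2\sqrt{z_k}$. Also $\sqrt{\lambda\hat p_k}\le u_k$. Thus
$$Q_t\le2\sum_k\mu_ku_{k,t}\sqrt{8\ell/n_k(t)}+2Z_t.$$
Since $\sum_k\mu_kp_{k,t}\le M$, inequality (10) gives $\sum_k\mu_kU_{k,T}\le CMT$. By (13) and Cauchy–Schwarz,
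$$\sum_tQ_t\le C\sqrt\ell\,\sum_k\mu_k\sqrt{U_{k,T}}+CK\ell^3\le C\sqrt{\ell SMT}+CK\ell^3\le CM\ell\sqrt T+CK\ell^3.$$

In both cases, the total regret is at most $C\big((M+\sqrt{KV})\,\ell\sqrt T+K\ell^3\big)$. ∎

## E Proof of Theorem 6.1

In this proof, asymptotic notation refers to $K\to\infty$, and constants may depend on $a_1,a_2$.

**The instance.** Let $\alpha=0.9$, and say that an arm of mean $1-\alpha^w$ has *weight* $w$. The *load* $W_m$ of a list is its total weight, and the *cost* of a policy is $\sum_m\alpha^{W_m}$. The reward of a policy differs from $3$ minus its cost by at most $K\tau\le1/T$.

Take six *heavy* arms of weights $13,9,9,6,6,6$. These numbers are a known example in which different balancing objectives select different three-way partitions; see [17]. The other $K-6$ arms are *light*. They have equal weights, with total $s\in[2,4]$ to be chosen. Define
$$\phi_s(y)=\alpha^y+2\alpha^{(49+s-y)/2}.$$
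By convexity, a policy with a list of load $y$ costs at least $\phi_s(y)$. The function $\phi_s$ decreases up to $(49+s)/3$ and strictly increases afterwards. This turning point lies between $13+s$ and $18$.

Let policy A divide the heavy arms as $\{13\},\{9,9\},\{6,6,6\}$ and put all light arms on the first list. It costs $\phi_s(13+s)$. Say that a policy has *type B* if it divides the heavy arms as $\{13,6\},\{9,6\},\{9,6\}$. The least cost of such a policy is $\phi_s(19)$, attained by splitting the light arms equally between the last two lists.

Every policy not of type B costs at least
$$\min\{\phi_s(13+s),\ \phi_s(19)+c_0\},\tag{14}$$
where $c_0>0$ is absolute. There are three cases.

- If the arm of weight $13$ is unlisted, or is the only heavy arm on its list, then some list has load at most $13+s$. The cost is at least $\phi_s(13+s)$.
- If its list has heavy weight at least $22$, the cost is at least $\phi_s(22)\ge\phi_s(19)+c_0$.
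- Otherwise its list has heavy weight $19$, and another list has heavy weight at most $12$. By convexity, the cost is at least $\alpha^{19}+\alpha^{18}+\alpha^{12+s}$. This exceeds $\phi_s(19)$ by at least $(\alpha^8-\alpha^9)^2$.

Let $f(s)=\phi_s(13+s)-\phi_s(19)$. Direct calculation gives
$$f(2)=\alpha^{15}(1-\alpha)^3(1+\alpha)>0,\qquad f(4)=-\alpha^{17}(1-\alpha)^2<0,$$
$$f'(s)=(\log\alpha)\big(\alpha^{13+s}-\alpha^{15+s/2}\big)<0\quad\text{for }2\le s<4.$$
Let $s^*\in(2,4)$ be the zero of $f$. Choose
$$s=s^*-\Delta,\qquad\Delta=c_1\sqrt{K\log T/T},$$
where $c_1>0$ is a small constant. By (14), every policy not of type B has regret at least $c\Delta$ per round when $K$ is large. It remains to show that, with probability $1-o(1)$, the algorithm uses no policy of type B in any round $t\ge T/2$.

**Every arm is observed often.** By Hoeffding's inequality, with probability $1-o(1)$ we have $|\bar\mu_k-\mu_k|\le\sqrt{\log T/n_k}$ throughout. On this event, an index can equal one only while $n_k\le C\log T$.

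If a policy that is optimal for the indices omits an arm, Lemma 3.1(a) gives $\lambda=0$. Every list then contains an arm of index one. Each listed arm is observed with probability at least $\alpha^{53}$. Hence the expected number of rounds that list an arm with $n_k\le C\log T$ is $O(K\log T)$.

By Markov's inequality, with probability $1-o(1)$ at most $T/4$ rounds omit an arm. Inequality (5) holds for any algorithm with probability $1-o(1)$, simultaneously for all arms. It gives $n_k(t)\ge cT$ for all $k$ and all $t\ge T/2$.

**The light arms are overestimated.** In these rounds, every sample mean and every index is within $O(\sqrt{\log T/T})$ of the true mean. This error is both $o(\Delta)$ and $o(1/K)$. The light arms have means $\Theta(1/K)$, so
$$\sum_{k\text{ light}}b_k\ge c_2\sqrt{K\log T/T},$$
where $c_2>0$ does not depend on $c_1$.

By Doob's maximal inequality, the largest error of $\bar\mu_k$ over sample sizes in $[cT,T]$ has expectation $O(\sqrt{\mu_k/T})$. These expectations sum to $O(\sqrt{K/T})$ over the light arms. By Markov's inequality, with probability $1-o(1)$,
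$$\sum_{k\text{ light}}|\bar\mu_k-\mu_k|=o(\Delta)\quad\text{uniformly over }t\ge T/2.$$

Near zero, weight as a function of mean has derivative in $[9,10]$. Take $c_1=c_2$. The total weight $\hat s$ of the light arms under the indices then satisfies
$$s^*+\Delta\le\hat s\le s^*+o(1).$$
The weights of the heavy arms change by only $o(\Delta)$.

Under the indices, policy A therefore costs $\phi_{\hat s}(13+\hat s)+o(\Delta)$, while every policy of type B costs at least $\phi_{\hat s}(19)-o(\Delta)$. Since $f(\hat s)\le-c\Delta$ and $1/T=o(\Delta)$, no policy of type B is optimal for the indices. The regret is at least
$$(1-o(1))\,c\Delta T/2\ \ge\ c'\sqrt{KT\log T}.\qquad∎$$
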